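# Lower Bounds for Specifying Markov Decision Processes with Imprecise Probabilities by Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic logic programs with independent interval-valued facts have been proposed as a language for Markov Decision Processes with Imprecise Probabilities (MDPIPs). We prove unconditional lower bounds on transition programs that must be accurate for every $[0,1]$-valued function of the resulting state. On $N=2^n$ states, the assessment that no next state has probability above $2/N$ takes $N/2\pm n$ ground interval-valued facts. It takes $\Theta(N)$ of them for any fixed error below $0.11$, however many rules and point-valued facts are used. We then give a five-line program on $3n$ fluents whose two-step transition takes exactly $n2^n$ such facts to specify in one step. With a fraction $\rho$ of that number, the least error is $(1-\rho)/2+o(1)$. Finally, with the action fixed, $H$ steps of any program can be approximated in $r$ steps, $2\le r\le H$, by a point-valued program whose size is polynomial with exponent $O(H/r)$. For $r\le H/3$ this exponent is optimal up to a constant factor.

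**Keywords:** MDPIP; MDPST; bounded-parameter MDP; probabilistic logic programming; credal semantics; belief functions; succinctness.

## 1. Introduction

A planning language is useful when it describes large models by short specifications. For sequential decisions under imprecise probabilities there are several formats. Bounded-parameter MDPs (BMDPs) give an interval for the probability of each next state (Givan et al., 1997). MDPs with Set-valued Transitions (MDPSTs) draw a random set of next states (Trevizan et al., 2007). Factored MDPIPs constrain the parameters of a dynamic network (Delgado et al., 2011).

Bueno et al. (2017) extended the language MDP-PROBLOG with two sources of imprecision, multiple stable models and interval-valued facts. They showed that point-valued programs yield MDPSTs and that one-step inference is $\mathsf{NP}^{\mathsf{PP}}$-complete under bounded arity. Their Bellman backup visits all $2^k$ selections of endpoints for $k$ interval-valued facts. They also observed, in a footnote, that their imprecision concerns fluents while that of a BMDP concerns states. Mauá and Cozman (2023) later showed that programs with interval-valued constructs can specify every finitely generated credal set, by listing its vertices. The number of imprecise choices also governs exact inference in the language of Liell-Cock and Staton (2026). Approximation by a single belief function, which is the case $k=0$, was studied by Montes et al. (2019).

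Here we ask how large such programs must be. For acyclic programs one can bound $k$ by counting vertices. That argument fails for the full language, as a program with $k=0$ can have doubly exponentially many vertices in the number of fluents. To our knowledge, no growing lower bound on $k$ was known for the full language, even for exact specification.

We find that a very simple BMDP needs exponentially many interval-valued facts. For symmetric distortion models we identify a threshold on the error: above it no such facts are needed, and below it their number is proportional to the number of states. We also show that a one-step program needs exponentially many of them to approximate two steps of a small program better than trivially. Hence the results on one-step inference cannot be extended to two steps by compiling both into one transition program. Last, we determine the cost of compiling many steps into a few. No result relies on a complexity assumption.

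Section 2 fixes definitions. Section 3 treats BMDPs, Section 4 treats two-step transitions, and Section 5 treats longer horizons. Section 6 concludes.

## 2. Background

We collect the facts we need on credal sets and on programs. Logarithms are in base 2.

### 2.1 Credal sets and random sets

A **credal set** $\mathcal K$ is a closed convex set of distributions on a finite set $\mathcal S$. It is determined by its upper expectation $\overline{\mathbb E}_{\mathcal K}f=\max_{P\in\mathcal K}\mathbb E_Pf$. We write $\overline{\mathbb P}_{\mathcal K}(A)$ when $f$ is the indicator of $A$. The *error* between two credal sets is
$$d(\mathcal K,\mathcal K')=\max_{f:\mathcal S\to[0,1]}\big|\overline{\mathbb E}_{\mathcal K}f-\overline{\mathbb E}_{\mathcal K'}f\big|.$$
Replacing $f$ by $1-f$ gives the same quantity for lower expectations. So $d$ is the worst error in a $\Gamma$-maximin backup whose targets lie in $[0,1]$.

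A random nonempty subset $F$ of $\mathcal S$ has *plausibility* $\mathrm{Pl}(A)=\Pr(F\cap A\ne\emptyset)$. Its *focal sets* are its values of positive probability. Its **core** is the set of distributions of random elements of $F$, and has upper expectation $\mathbb E\max_{s\in F}f(s)$. Transitions of MDPSTs are cores.

Suppose $v$ is a monotone submodular set function with $v(\emptyset)=0$ and $v(\mathcal S)=1$, for instance a plausibility. Then the credal set $\{P:P\le v\}$ has upper expectation
$$\int_0^1 v(\{f>u\})\,du \tag{1}$$
for $f:\mathcal S\to[0,1]$ (Augustin et al., 2014).

We use one consequence of the bounded differences inequality (Boucheron et al., 2013, Sections 2.5 and 6.1). Let $X_1,\dots,X_J$ be functions of $m$ independent variables, such that changing one variable changes each $X_j$ by at most $b$. Then
$$\mathbb E\max_j\,(X_j-\mathbb EX_j)\le b\sqrt{m\log J}. \tag{2}$$

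### 2.2 Programs and their transitions

A **program** $L$ is a ground MDP-PROBLOG transition program. We fix the action throughout and omit it. The program has Boolean state fluents, rules that may use negation and disjunction, and independent probabilistic facts. A fact is *point-valued*, $\alpha::a$, or *interval-valued*, $[\alpha,\beta]::a$, with rational $\alpha,\beta$. Each ground interval-valued fact has its own unknown probability. Probabilistic facts and current-state fluents do not occur in heads.

The size $|L|$ counts fluents, probabilistic facts and occurrences of atoms in rules. Relational programs of bounded arity have polynomially many ground facts, so our exponential bounds on the number of facts also bound their size.

For a state $s$ and a total choice $\theta$ of the probabilistic facts, let $F(s,\theta)$ be the set of next states found in stable models. As the credal semantics requires (Lukasiewicz, 2007), we assume it is never empty. A *corner* $c$ selects one endpoint of each interval and induces a product distribution $P_c$ on total choices. Since $P_c(\theta)$ is multilinear in the probabilities of the facts, the transition credal set has upper expectation
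$$(\overline Tf)(s)=\max_c\sum_\theta P_c(\theta)\max_{s'\in F(s,\theta)}f(s'). \tag{3}$$
This is the conjugate of the operator in Equation 9 of Bueno et al. (2017). As in that equation, corners and stable models are chosen anew at each step. The *$r$-step credal set* from $s$ therefore has upper expectation $(\overline T^rf)(s)$.

Take a program with a designated initial state and designated *output* fluents. Any number of auxiliary fluents is allowed. Let $\mathcal K'$ be the marginal of its $r$-step credal set on the outputs. The program is an **$r$-step simulation** of $\mathcal K$ with error $d(\mathcal K,\mathcal K')$. The simulation is *exact* if $\mathcal K'=\mathcal K$ and *sound* if $\mathcal K'\supseteq\mathcal K$.

The next lemma is implicit in Bueno et al. (2017) and Mauá and Cozman (2023).

**Lemma 1** *A credal set has an exact one-step simulation with at most $k$ interval-valued facts if and only if it is the convex hull of the cores of at most $2^k$ random sets with rational distributions.*

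**Proof** Necessity is Equation 3. For sufficiency, let $k$ facts with interval $[0,1]$ spell an index $j$. Point-valued facts and acyclic rules sample the $j$th random set. For each focal set $\{s_1,\dots,s_m\}$, add rules that derive an atom $e_i$ when this set is sampled and no other $e_{i'}$ holds, and let $e_i$ output $s_i$. There is one stable model for each element of the sampled set. ■

## 3. The Cost of Specifying a BMDP

In this section $\mathcal S=\{0,1\}^n$ and $N=2^n$.

**Example 1** *A planner knows only that no next state is more than twice as likely as under the uniform distribution. This is the BMDP transition in which every state has the interval $[0,2/N]$.*

### 3.1 Exact specification

We treat the interval $[0,1/m]$ for any $m$ dividing $N$. The answer turns out to be the familiar bound for families of minimal perfect hash functions (Fredman and Komlós, 1984).

**Theorem 1** *Let $m$ divide $N$, and put $q=\binom Nm(m/N)^m$. The least number $\kappa$ of interval-valued facts in an exact one-step simulation of $\mathcal K=\{P:P(s)\le1/m\text{ for all }s\}$ satisfies*
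$$\log q\le\kappa\le\lceil\log q\rceil+n.$$
*In Example 1, $|\kappa-N/2|\le n$.*

**Proof** The vertices of $\mathcal K$ are the uniform distributions $u_A$ on sets $A$ of size $m$. If $\mathcal K$ is a convex hull of cores, each core lies in $\mathcal K$ and each vertex lies in some core. For the lower bound it suffices, by Lemma 1, to show that a core inside $\mathcal K$ contains at most $(N/m)^m$ vertices.

Suppose the core of $F$ lies in $\mathcal K$ and contains $u_A$. Then $\mathrm{Pl}(A)=1$, and $\mathrm{Pl}(\{s\})=1/m$ for $s\in A$. Thus $|F\cap A|\ge1$ almost surely and $\mathbb E|F\cap A|=1$, so each focal set meets $A$ exactly once. Form a graph on the states that occur in focal sets, joining two states if they share a focal set. Then $A$ is a maximal independent set of this graph.

A graph on at most $N$ nodes has at most $(N/m)^m$ maximal independent sets of size $m$ (Nielsen, 2002). We recall the induction, whose case $m=1$ is clear. Take a smallest closed neighborhood, of size $h$. Each maximal independent set contains one of its $h$ nodes. The rest of the set is maximal independent after that node's closed neighborhood is deleted, which leaves at most $N-h$ nodes. The count is therefore at most $h\,((N-h)/(m-1))^{m-1}$, and this is at most $(N/m)^m$ by the inequality of arithmetic and geometric means.

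For the upper bound, partition $\mathcal S$ into $m$ equal blocks and let $F$ be a uniformly chosen block. Its core lies in $\mathcal K$ and contains $u_A$ whenever $A$ meets every block. For a uniformly random partition, a given $A$ does so with probability $1/q$. With at least $qN$ independent partitions, some $A$ is missed with probability at most $2^Ne^{-N}<1$. Lemma 1 now applies.

The last claim follows from $2^N/N\le\binom N{N/2}\le2^N$. ■

### 3.2 Approximate specification

One might hope that a few interval-valued facts at least improve on the best MDPST. We show that asymptotically they do not.

Let $\psi:[0,1]\to[0,1]$ be concave, nondecreasing and $C$-Lipschitz, with $C\ge1$ and $\psi(1)=1$. Define
$$\mathcal K_\psi=\{P: P(A)\le\psi(|A|/N)\text{ for all }A\}.$$
Equation 1 applies with $v(A)=\psi(|A|/N)$ for nonempty $A$. The BMDP with intervals $[l/N,u/N]$, where $0\le l<1<u$, has $\psi(a)=\min\{ua,\,1-l+la\}$. The total variation ball of radius $\delta\in(0,1)$ around the uniform distribution has $\psi(a)=\min\{1,a+\delta\}$.

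Let $\varphi_m(a)=1-(1-a)^m$ for integers $m\ge1$, and let $\varphi_\infty=1$. Let $\Phi$ be the set of finite convex combinations of these functions, and put
$$\varepsilon_\psi=\inf_{\varphi\in\Phi}\|\psi-\varphi\|_\infty .$$
The proof below makes a submodular function Lipschitz by fixing a few elements, a device used by Gupta et al. (2011).

**Theorem 2** *Let $\psi$ be as above, and consider one-step simulations of $\mathcal K_\psi$.*

*(a) For fixed $\varepsilon>\varepsilon_\psi$, a point-valued program of size $O(n)$ has error at most $\varepsilon$.*

*(b) Every program with $k$ interval-valued facts has error at least $\varepsilon_\psi-2C((k+1)/N)^{1/4}$.*

*(c) For fixed $0<\varepsilon<\varepsilon_\psi$, the least number of interval-valued facts that gives error at most $\varepsilon$ is $\Theta(N)$.*

*Moreover, $\varepsilon_\psi>0$ if $\psi$ is not differentiable on $(0,1)$, as in both families above.*

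**Proof** (a) Take $\varphi\in\Phi$ with rational weights and $\|\psi-\varphi\|_\infty\le\varepsilon$. The program draws $m$ according to the weights, draws $m$ independent uniform states, and lets the stable models choose among them. If $m=\infty$, the stable models choose every fluent freely. A nonempty $A$ has plausibility $\varphi(|A|/N)$, so Equation 1 bounds the error by $\varepsilon$.

(b) Let the program have error $\varepsilon$. Let $F_j$ be the random sets given by Lemma 1, with plausibilities $\mathrm{Pl}_j$. Put $\lambda=((k+1)/N)^{1/4}$ and $t=\lceil\lambda N\rceil\le2\lambda N$, and fix a state $s_0$.

For each $j$, start from $I_j=\{s_0\}$ and add states one at a time, as long as some state raises $\mathrm{Pl}_j(I_j)$ by more than $1/t$. Fewer than $t$ states are added. At the end,
$$|I_j|\le t,\qquad \Pr(s\in F_j,\ F_j\cap I_j=\emptyset)\le1/t\quad\text{for all }s. \tag{4}$$

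Give the states independent uniform labels $U_s\in[0,1]$, and let $A_a=\{s:U_s\le a\}$. Define
$$\varphi^j(a)=\mathbb E\,\mathrm{Pl}_j(I_j\cup A_a)=\Pr(F_j\cap I_j\ne\emptyset)+\sum_m\Pr(F_j\cap I_j=\emptyset,\ |F_j|=m)\,\varphi_m(a).$$
Thus $\varphi^j\in\Phi$. The error bound, the Lipschitz condition and Jensen's inequality give
$$\varphi^j(a)\le\mathbb E\,\psi(|I_j\cup A_a|/N)+\varepsilon\le\psi(a)+2C\lambda+\varepsilon. \tag{5}$$

For the other direction, let $w$ be a finitely supported distribution on $[0,1]$, and let $f=\sum_aw(a)\mathbf 1_{A_a\cup\{s_0\}}$. The sets in this sum are nested, and $|A_a|/N$ has mean $a$ and standard deviation at most $1/(2\sqrt N)\le\lambda/2$. By Equation 1, averaging over the labels,
$$\mathbb E\big[\overline{\mathbb E}_{\mathcal K_\psi}f\big]\ge\sum_aw(a)\psi(a)-C\lambda/2 .$$
The program's upper expectation of $f$ is at most $\max_jX_j$, where $X_j=\sum_aw(a)\mathrm{Pl}_j(I_j\cup A_a)$. By (4), changing one label changes $X_j$ by at most $1/t$. As $\sqrt{Nk}/t\le\lambda$, Inequality 2 gives $\mathbb E\max_jX_j\le\max_j\sum_aw(a)\varphi^j(a)+\lambda$. Hence, for every $w$,
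$$\max_j\sum_aw(a)\big(\varphi^j(a)-\psi(a)\big)\ge-\varepsilon-2C\lambda .$$

By the minimax theorem, for any finite grid in $[0,1]$ some convex combination $\varphi$ of the $\varphi^j$ satisfies $\varphi\ge\psi-\varepsilon-2C\lambda$ on the grid. By compactness of the weights and continuity, some combination does so on all of $[0,1]$. It also satisfies the upper bound in (5). Therefore $\varepsilon_\psi\le\varepsilon+2C\lambda$.

(c) The lower bound follows from (b). For the upper bound, let $D=\lceil N/\varepsilon\rceil$. Round each member of $\mathcal K_\psi$ to a distribution with denominator $D$, moving each probability by less than $1/D$. There are at most $\binom{D+N}N\le(e(2+1/\varepsilon))^N$ results. Apply Lemma 1 to their convex hull.

Finally, suppose the slope of $\psi$ drops by $\Delta>0$ at $a\in(0,1)$. Since $\binom m2b^2(1-b)^{m-2}\le1$, every $\varphi\in\Phi$ has $|\varphi''(b)|\le2/b^2$. Comparing second differences at $a$ with step $h\le\min\{a/2,1-a\}$ gives $4\|\psi-\varphi\|_\infty\ge\Delta h-8h^2/a^2$. The right side is positive for small $h$. ■

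In Example 1 we have $\psi(a)=\min\{1,2a\}$ and
$$0.11\le\varepsilon_\psi\le0.125 .$$
The upper bound is $\|\psi-\varphi_3\|_\infty=1/8$. For the lower bound, note that
$$\|\psi-\varphi\|_\infty\ge\tfrac38\big(\varphi(\tfrac15)-\tfrac25\big)+\tfrac58\big(1-\varphi(\tfrac12)\big).$$
The right side is affine in $\varphi$. At $\varphi_1,\dots,\varphi_5$ it exceeds $0.237$, $0.141$, $0.111$, $0.110$ and $0.121$ respectively. For $6\le m\le\infty$ its first term alone exceeds $0.126$.

## 4. The Cost of Merging Two Steps into One

Two steps of an acyclic point-valued program can be merged by concatenating two copies of it. With interval-valued facts this fails, because the second corner may depend on the outcome of the first step. We now show that no other translation does much better.

**Example 2** *A competitor sees the last demand pattern $x$ and chooses a campaign $y$, before the new demand $z$ is known. With $I$ ranging over $1,\dots,n$, the program is:*

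$$\begin{aligned}
0.5&::\ \mathsf{coin}(I).\\
[0,1]&::\ \mathsf{pick}(I).\\
\mathsf x(I,1)&:-\ \mathsf z(I,0).\\
\mathsf y(I,1)&:-\ \mathsf{pick}(I).\\
\mathsf z(I,1)&:-\ \mathsf{coin}(I).
\end{aligned}$$

From now on $M=2^n$. From any initial state, the two-step credal set $\mathcal K_n$ of this program has upper expectation
$$\overline{\mathbb E}_{\mathcal K_n}f=\mathbb E_x\max_y\mathbb E_zf(x,y,z),$$
where $x$ and $z$ are uniform on $\{0,1\}^n$.

The main step is to find a likely event and an unlikely event that a given one-step program fails to separate. We fix coordinates until the remaining ones are spread out, as in Göös et al. (2016).

**Lemma 2** *Let $L$ be a one-step simulation of $\mathcal K_n$ with $k$ interval-valued facts and upper probability $\overline{\mathbb P}_L$. Let $\ell$ be a positive integer with $3\ell<n$. There are events $A$ and $B$, decided by circuits of size polynomial in $n$ and $k$, such that*
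$$\big[\overline{\mathbb P}_{\mathcal K_n}(A)-\overline{\mathbb P}_L(A)\big]+\big[\overline{\mathbb P}_L(B)-\overline{\mathbb P}_{\mathcal K_n}(B)\big]\ge1-\frac{k}{(n-3\ell)M}-3\cdot2^{-\ell}. \tag{6}$$

**Proof** Put $p=2^{-2\ell}$, $\eta=2^{-3\ell}$ and $t=\min\{M,k+1\}$. For a partial function $\tau$ from $\{0,1\}^n$ to $\{0,1\}^n$, let $|\tau|$ be the size of its domain and let
$$A_\tau=\{(x,\tau(x),z):x\in\operatorname{dom}\tau,\ z\in\{0,1\}^n\}.$$
Let $\sigma$ be a uniformly random polynomial of degree less than $t$ over the field with $M$ elements. Its values at any $t$ points are independent and uniform. Also $\overline{\mathbb P}_{\mathcal K_n}(A_\sigma)=1$.

By Lemma 1, $\overline{\mathbb P}_L$ is the maximum of at most $2^k$ plausibilities. One of them, call it $\mathrm{Pl}$, attains the maximum at $A_\sigma$ with probability at least $2^{-k}$. Let $G_\tau$ be the event that it does so and that $\sigma$ extends $\tau$. Call $\tau$ *heavy* if $\Pr(G_\tau)\ge2^{-k}\eta^{|\tau|}$.

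The empty function is heavy. A heavy $\tau$ with $|\tau|\le t$ satisfies $M^{-|\tau|}\ge2^{-k}\eta^{|\tau|}$, that is,
$$|\tau|\le k/(n-3\ell)\le k. \tag{7}$$
Start from the empty function and add one point at a time while heaviness can be preserved. Each extension has size at most $\min\{M,k+1\}=t$, so (7) holds throughout. The final $\tau$ has no heavy one-point extension, and therefore
$$\Pr(\sigma(x)=y\mid G_\tau)\le\eta\quad\text{for all }x\notin\operatorname{dom}\tau\text{ and all }y. \tag{8}$$

Draw $\sigma$ conditionally on $G_\tau$. Independently, let $R$ be the zero set of a uniformly random affine map $\mathbb F_2^{3n}\to\mathbb F_2^{2\ell}$. States belong to $R$ pairwise independently, each with probability $p$. Set $A=A_\sigma$ and $B=A_\tau\cup R$. Both events have circuits of the stated size.

Fix a nonempty set $F$ of states. If $F$ meets $A$ and misses $B$, then it meets $A_\sigma\setminus A_\tau$ and misses $R$. These two events are independent. The first has probability at most $\eta|F|$ by (8). The second has probability at most $1/(p|F|)$ by Chebyshev's inequality. Averaging over the focal sets of $\mathrm{Pl}$ gives
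$$\mathbb E\big[\overline{\mathbb P}_L(A)-\overline{\mathbb P}_L(B)\big]\le\mathbb E\big[\mathrm{Pl}(A)-\mathrm{Pl}(B)\big]\le\eta/p=2^{-\ell}.$$

Let $\mu(x,y)$ be the fraction of $z$ with $(x,y,z)\in R$. It has mean $p$ and variance at most $p/M$. Hence, for each $x$,
$$\mathbb E\max_y\mu(x,y)\le p+\Big(\sum_y\operatorname{Var}\mu(x,y)\Big)^{1/2}\le p+\sqrt p\le2\cdot2^{-\ell}.$$
It follows that $\mathbb E\,\overline{\mathbb P}_{\mathcal K_n}(B)\le|\tau|/M+2\cdot2^{-\ell}$. Together with (7), these bounds prove (6) in expectation. So (6) holds for some outcome. ■

The lemma is tight across the whole range of $k$:

**Theorem 3** *Consider one-step simulations of $\mathcal K_n$ with at most $k$ interval-valued facts.*

*(a) An exact simulation exists if and only if $k\ge n2^n$.*

*(b) Let $k=\rho\,n2^n$ with $0\le\rho\le1$. The infimum of the error is $(1-\rho)/2\pm O((\log n)/n)$. Among sound simulations it is $1-\rho\pm O((\log n)/n)$. The implied constants are absolute.*

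**Proof** We begin with the upper bounds. The program draws $x$ uniformly. For $\lfloor k/n\rfloor$ values of $x$, it reads $y$ from $n$ facts with interval $[0,1]$ reserved for that value, and draws $z$ uniformly. These values of $x$ contribute no error, so $k=nM$ gives an exact simulation.

For each remaining $x$, the correct value $\max_y\mathbb E_zf(x,y,z)$ lies between $\mathbb E_zf(x,0,z)$ and $\max_{y,z}f(x,y,z)$. The program obtains the first quantity by setting $y=0$ and drawing $z$, and the second by letting the stable models choose $(y,z)$. Always doing the latter is sound and has error at most $1-\lfloor k/n\rfloor/M$. Choosing between the two by a fair coin gives half that bound.

For the lower bound in (a), note that every member of $\mathcal K_n$ is constant in $z$. So no two members differ by a transfer of mass from one state to one other state. A core inside $\mathcal K_n$ thus has only singleton focal sets, and is a single point. As $\mathcal K_n$ is a product of $M$ simplices with $M$ vertices each, Lemma 1 gives $2^k\ge M^M$.

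For the lower bounds in (b), let $n$ be large and take $\ell=\lceil\log n\rceil$ in Lemma 2. The right side of (6) is at least $1-\rho-3\ell/(n-3\ell)-3/n$. Each bracket on the left is at most the error, and the first is nonpositive if the simulation is sound. ■

Thus a sound program with $o(n2^n)$ interval-valued facts gives upper probability $1-o(1)$ to some event whose true upper probability is $o(1)$. If $k$ is polynomial in $n$, this event has a circuit of polynomial size. Restricting attention to rewards with polynomial-size descriptions therefore does not avoid the problem.

## 5. Trading Steps for Size

In Equation 3 no random choice follows the choice of a stable model. A second step supplies one, and this removes the exponential cost found in Section 4. We give a general construction and then a matching lower bound.

### 5.1 Simulating many steps by a few

The construction adapts round reduction for Arthur–Merlin games (Babai and Moran, 1988; Goldreich et al., 2002) and sparse sampling for MDPs (Kearns et al., 2002).

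A *seed* $\omega$ for $L$ consists of independent truth values: one for each point-valued fact, and two for each interval-valued fact, drawn at its two endpoints. A corner $c$ extracts from it a total choice $\theta(c,\omega)$ with distribution $P_c$.

Take the complete $m$-ary tree of depth $b$, with an independent seed $\omega_u$ at each node $u$ other than the root. A *labeling from $s$* assigns a state $s_v$ to every node, with $s$ at the root. Each internal node $v$ must have a corner $c_v$ such that $s_u\in F(s_v,\theta(c_v,\omega_u))$ for all its children $u$. Define
$$(\widehat T_bf)(s)=\mathbb E\Big[\max_{\text{labelings from }s}\ m^{-b}\sum_{\text{leaves }v}f(s_v)\Big].$$
Here the labeling is chosen after all seeds are known.

**Lemma 3** *For $f$ with values in $[0,1]$, we have $\overline T^bf\le\widehat T_bf\le\overline T^bf+b\sqrt{|L|/m}$.*

**Proof** Let $W_v(s)$ be the best leaf average below $v$ when $v$ has label $s$. Then $W_v=f$ at leaves, and at internal nodes
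$$W_v(s)=\max_c\frac1m\sum_{u\text{ child of }v}\ \max_{s'\in F(s,\theta(c,\omega_u))}W_u(s').$$
Let $v$ have height $h$. The function $W_u$ is independent of $\omega_u$. Moving expectations inside the maxima gives $\mathbb EW_v\ge\overline T^hf$ by induction.

For the upper bound, let $D_v=\max_s\big(W_v(s)-\overline T^hf(s)\big)$ and
$$X_{s,c}=\frac1m\sum_u\ \max_{s'\in F(s,\theta(c,\omega_u))}\overline T^{h-1}f(s').$$
Since $\mathbb EX_{s,c}\le\overline T^hf(s)$, we have
$$D_v\le\max_{s,c}\,(X_{s,c}-\mathbb EX_{s,c})+\frac1m\sum_uD_u.$$
There are at most $2^{|L|}$ pairs $(s,c)$, and each seed affects $X_{s,c}$ by at most $1/m$. By Inequality 2 the first term has expectation at most $\sqrt{|L|/m}$. Induction gives $\mathbb ED_v\le h\sqrt{|L|/m}$. ■

**Theorem 4** *Let $2\le r\le H$ and $0<\varepsilon\le1$. The $H$-step credal set of a program $L$ from any state $s$ has a sound $r$-step simulation, with error at most $\varepsilon$, by a point-valued program of size $(H|L|/\varepsilon)^{O(H/r)}$.*

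**Proof** Write $H=b_1+\dots+b_{r-1}$ with $1\le b_i\le\lceil H/(r-1)\rceil\le3H/r$. Let $m$ be the least power of two that is at least $H^2|L|/\varepsilon^2$. The auxiliary fluents form $r-1$ registers, and register $i$ holds $m^{b_i}$ states of $L$.

At every step, register $i$ receives the leaf labels of a labeling of a freshly seeded tree of depth $b_i$. The root label is $s$ if $i=1$. Otherwise it is a uniformly chosen entry of the current register $i-1$. The output is a uniformly chosen entry of the current register $r-1$.

Seeds and uniform choices are point-valued facts. Each bit of each corner $c_v$ is chosen by a pair of rules $a:-\mathit{not}\ a'$ and $a':-\mathit{not}\ a$. Each node $u$ with parent $v$ has its own copy of the rules of $L$, which reads $s_v$ and $\theta(c_v,\omega_u)$. A copy never derives the atoms it reads. By the splitting theorem (Lifschitz and Turner, 1994), stable models are built node by node, so they yield exactly the labelings. The size is polynomial in $r$, $|L|$ and $\max_i m^{b_i}$.

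After $r$ steps, the upper expectation of a function $f$ of the output is $(\widehat T_{b_1}\cdots\widehat T_{b_{r-1}}f)(s)$. All the operators are monotone, preserve the range $[0,1]$, and commute with adding constants. By Lemma 3 this value exceeds $(\overline T^Hf)(s)$ by an amount between $0$ and $H\sqrt{|L|/m}\le\varepsilon$. ■

### 5.2 The exponent cannot be improved

Extend Example 2 so that the state stores the last $H$ pairs $(y,z)$. The resulting program has size $O(nH)$. Its $H$-step credal set $\mathcal K_{n,H}$ has upper expectation
$$\max_{y_1}\mathbb E_{z_1}\cdots\max_{y_H}\mathbb E_{z_H}f(y_1,z_1,\dots,y_H,z_H).$$
The next result is an analogue of the oracle separation between numbers of rounds due to Aiello et al. (1990). Because upper expectations are monotone, a short direct argument is available here.

**Theorem 5** *Let $n\ge32$ and $1\le r\le H\le n$. Every $r$-step simulation $L$ of $\mathcal K_{n,H}$ with error at most $1/4$, with or without interval-valued facts, satisfies*
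$$|L|\ge\frac1{64r^2}\left(\frac n{2\log H+12}\right)^{H/r}.$$

**Proof** Let $t=\lfloor n/(2\log H+12)\rfloor\ge1$, and let $Q$ be the least power of two that is at least $8Ht$. Put $G=\binom Qt$. Then
$$Q\le2n^2\le\sqrt M,\qquad G\le(16eH)^t\le(64H)^t\le\sqrt M.$$
We use only events that depend on the $y_i$ and on the first $\log Q$ bits of each $z_i$. These are the subsets of $\Omega_H$, where $\Omega_h=(\{0,1\}^n\times\{1,\dots,Q\})^h$. We view $\Omega_h$ as having one copy of $\Omega_{h-1}$ below each pair $(y,z)$.

*Two random events.* Define $Y_h,Z_h\subseteq\Omega_h$ recursively. The set $\Omega_0$ is a single point, $Y_0=\Omega_0$ and $Z_0=\emptyset$.

- For $Y_h$, choose one $y$ uniformly. Place an independent copy of $Y_{h-1}$ below $(y,z)$ for every $z$, and nothing elsewhere.
- For $Z_h$, choose independently for every $y$ a uniform $t$-subset $J_y$ of $\{1,\dots,Q\}$. Below $(y,z)$ place all of $\Omega_{h-1}$ if $z\in J_y$, and an independent copy of $Z_{h-1}$ otherwise.

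By induction, in $\mathcal K_{n,H}$ every outcome of $Y_H$ has upper probability $1$, and every outcome of $Z_H$ has upper probability at most $Ht/Q\le1/8$.

*Small certificates do not separate them.* A *test* is a family of sets, called terms. It accepts an event if the event contains some term. Put $\delta_0=0$ and $\delta_h=GQ\delta_{h-1}+e^{-M/G}$. We claim that every test on $\Omega_h$ whose terms have fewer than $(t+1)^h$ elements satisfies
$$\Pr(Y_h\text{ is accepted})\le\Pr(Z_h\text{ is accepted})+\delta_h. \tag{9}$$

For $h=0$ such a test is constant. Let $h\ge1$. For each $y$ and each $t$-subset $J$, form a new test as follows. Keep the terms that lie entirely below $y$ and have fewer than $(t+1)^{h-1}$ elements below $(y,z)$ for every $z\notin J$. Delete from these terms their elements below the pairs $(y,z)$ with $z\in J$. Every term lying below $y$ is kept for some $J$, because at most $t$ values of $z$ can each carry $(t+1)^{h-1}$ of its elements.

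The new test has $Q-t$ arguments, each a subset of $\Omega_{h-1}$. Let $\alpha_{y,J}$ and $\beta_{y,J}$ be its acceptance probabilities on independent copies of $Y_{h-1}$ and of $Z_{h-1}$ respectively. Fixing all arguments but one leaves a test to which the induction hypothesis applies. Replacing the arguments one at a time therefore gives $\alpha_{y,J}\le\beta_{y,J}+Q\delta_{h-1}$.

Let $\beta$ be the average of $\beta_{y,J}$ over $y$ and $J$. A union bound over $J$ gives
$$\Pr(Y_h\text{ is accepted})\le\min\{1,G\beta\}+GQ\delta_{h-1}.$$
On the other hand, $Z_h$ is accepted whenever the test for some pair $(y,J_y)$ accepts. These $M$ events are independent, and their probabilities sum to $M\beta$. Hence
$$\Pr(Z_h\text{ is accepted})\ge1-e^{-M\beta}\ge(1-e^{-M/G})\min\{1,G\beta\},$$
where the last step holds because $1-e^{-M\beta}$ is concave and increasing in $\beta$. This proves (9). As $GQ\le M$ and $M/G\ge\sqrt M$, we have $\delta_H\le HM^He^{-\sqrt M}\le1/8$.

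*Small programs give small certificates.* Apply Lemma 3 to $L$ with $b=r$ and $m=64r^2|L|$. For $E\subseteq\Omega_H$, let $\widehat P(E)$ be the value of $\widehat T_r\mathbf 1_E$ at the initial state. The simulation errs by at most $1/4$, and the lemma adds between $0$ and $1/8$. Thus, for all outcomes,
$$\widehat P(Y_H)\ge3/4,\qquad\widehat P(Z_H)\le1/2. \tag{10}$$

Now $\widehat P(E)$ is the average, over the seeds and over $i\in\{1,\dots,m^r\}$, of the indicator that some labeling has at least $i$ leaves in $E$. For fixed seeds and $i$, this indicator is a test whose terms have at most $m^r$ elements. If $m^r<(t+1)^H$, then (9) gives $\mathbb E\widehat P(Y_H)\le\mathbb E\widehat P(Z_H)+1/8$, contradicting (10). Therefore $64r^2|L|\ge(t+1)^{H/r}$. ■

Theorems 4 and 5 match. For $2\le r\le H/3$, $H\le n$ and large $n$, the least size of an $r$-step simulation of $\mathcal K_{n,H}$ with error at most $1/4$ is $n^{\Theta(H/r)}$.

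## 6. Conclusion

We have measured how concisely programs with independent interval-valued facts describe imprecise transitions. The results are:

- a count, up to an additive $n$, of the interval-valued facts needed for the BMDP with intervals $[0,2/N]$, and an error threshold for symmetric distortion models that separates zero facts from $\Theta(N)$ facts;
- a five-line program whose two-step transition needs exactly $n2^n$ such facts in one step, with an asymptotically linear trade-off between facts and error; and
- upper and lower bounds with exponent $\Theta(H/r)$ for approximating $H$ steps by $r$ steps, when $2\le r\le H/3$.

The lower bounds concern transition programs meant to serve all rewards, and do not apply to a program tailored to a single reward. They also do not cover languages in which facts share parameters or are linked by constraints. It remains to find the constant in the exponent of Section 5, and the full trade-off between facts and error for BMDPs below the threshold.
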